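# Weak-Noise Estimation under an Outage Constraint: The Exact Exponent Above the Critical Rate at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real parameter is modulated onto a power-limited signal, sent over $n$ uses of a Gaussian channel, and estimated. Following Merhav, the designer may set aside an outage event of probability at most $e^{-\lambda n}$, and seeks the fastest exponential decay of the error cost outside it. We determine this exponent at every signal-to-noise ratio (SNR), for every $\lambda$ up to the channel's error exponent at the critical rate, and for every symmetric convex cost of well-defined exponential order. The converse needs no regularity of the modulator or of the outage event. For fixed $\lambda>0$, the earlier bounds matched only in the high-SNR limit and under such regularity assumptions. For the costs $|t|^\alpha$, $\alpha\ge1$, we also determine the exponent for all $\lambda$ to within a factor of 8 in SNR, using a multilayer code. This code further shows that the earlier high-SNR converse, as originally formulated, fails for sufficiently large $\lambda$.

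## I. Introduction

A number $u\in[0,1]$ is to be sent over the additive white Gaussian noise channel
$$y_i=x_i+z_i,\qquad i=1,\dots,n,\tag{1}$$
where the noise has unit variance and the input $\mathbf x=f_n(u)$ satisfies $\|\mathbf x\|^2\le n\gamma$. Both the modulator and the estimator may be optimized. How accurate can the estimate be if the system is allowed to fail with probability $e^{-\lambda n}$?

The question arises from the threshold effect [3, Chap. 8]: nonlinear modulation gains accuracy at the price of occasional gross errors. Bounds on the total error were obtained by Cohn [4] and Burnashev [5] for unlimited bandwidth, and by Weinberger and Merhav [6] for the channel (1). The probability that the error exceeds a single threshold was related to channel coding in [7]. Köken, Gündüz and Tuncel [8] treated gross errors separately, as an outage event.

Merhav [1] introduced the exponential outage constraint. Let $w(\lambda)>0$ solve $w-\ln(1+w)=2\lambda$, and put
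$$R_{\rm M}(\lambda,\gamma)=\frac12\ln\frac{\gamma}{1+w(\lambda)}.\tag{2}$$
The converse in [1] states that, as $\gamma\to\infty$, the weak-noise cost cannot decay faster than the cost of an error of size $e^{-nR_{\rm M}}$. It assumes a sufficiently continuous modulator and a regular outage event. Lattice codes attain this limit when $w(\lambda)\le1$. Finite SNR and larger $\lambda$ were left open. The sequel [2] treats vector parameters in the limit $\lambda\downarrow0$.

The obstacle is that a good modulator need not be a good channel code. Under the cost $|t|^\alpha$, an error of $e^{nd}$ resolution cells may have probability $e^{-n\alpha d}$ without being declared an outage. A code with error exponent $\lambda$ is guaranteed only after discarding fine digits of total rate $\lambda/\alpha$. The direct reduction to channel coding therefore leaves a gap.

We analyze all the digits together and obtain the following results.

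1. For the whole class of costs in [1], we prove a converse for every $\lambda$ and $\gamma$, with arbitrary modulators and outage events (Theorem 1). It is exact whenever $\lambda$ is at most the error exponent at the critical rate (Theorem 2).
2. For the costs $|t|^\alpha$, $\alpha\ge1$, its high-SNR limit implies the converse of [1] when $w(\lambda)\le1+2\alpha$, and is strictly tighter when $1<w(\lambda)<1+2\alpha$.
3. For the same costs, it is tight to within a factor of 8 in SNR for all $\lambda$ and $\gamma$ (Theorem 3). The loss relative to capacity thus stays bounded as $\lambda$ grows, in contrast to (2). For large $\lambda$, (2) can be exceeded even under the regularity assumptions of [1] (Theorem 4).

Section II formulates the problem. Section III proves the converse, Section IV gives the constructions, and Section V lists what remains open.

## II. Notation, Problem Formulation and Assumptions

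Throughout, $\mathbf Z$ is a standard Gaussian vector in $\mathbb R^n$, $Q(\cdot)$ is the Gaussian tail function, and $a_n\doteq b_n$ means $\ln(a_n/b_n)=o(n)$. We write
$$C(\gamma)=\tfrac12\ln(1+\gamma),\qquad \psi(x)=\tfrac12(x-1-\ln x).$$

A system consists of a modulator $f_n:[0,1]\to\mathbb R^n$ with $\|f_n(u)\|^2\le n\gamma$, a measurable estimator $g_n:\mathbb R^n\to[0,1]$, and measurable outage sets $\mathcal O_n(u)\subset\mathbb R^n$ with $\Pr\{\mathbf Z\in\mathcal O_n(u)\}\le e^{-\lambda n}$ for all $u$. Its weak-noise cost is
$$D_n=\sup_{u\in[0,1]}\mathbb E\big\{\rho(g_n[f_n(u)+\mathbf Z]-u)\ \big|\ \mathbf Z\notin\mathcal O_n(u)\big\}.$$
Let $E^*(\lambda,\gamma)$ be the supremum of $\liminf_n(-\frac1n\ln D_n)$ over all sequences of systems.

As in [1], the cost $\rho$ is nonnegative, symmetric and convex, with $\rho(0)=0$. It satisfies the following assumption.

**A.1.** There is a continuous function $\zeta$, positive on $(0,\infty)$, such that for $c>0$, $t_n\doteq e^{-nc}$ implies $\rho(t_n)\doteq e^{-n\zeta(c)}$.

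We let $\alpha\ge1$ be any constant for which
$$\zeta(c)-\zeta(c')\ge\alpha(c-c')\qquad\text{for all }c>c'>0.\tag{3}$$
Convexity gives $\rho(kt)\ge k\rho(t)$ for $k\ge1$, so $\alpha=1$ is always admissible. For $\rho(t)=|t|^\alpha$ we have $\zeta(c)=\alpha c$.

We add three comments.

**1. Assumptions that we drop.** Two more conditions are imposed in [1].

- Assumption A.2 divides $[0,1]$ into $e^{nR_{\rm M}}$ equal intervals. The number of them on which $f_n$ is continuous must be $\doteq e^{nR_{\rm M}}$, and the signal curve must have finite length on each of these.
- Assumption A.3 requires an outage vector to remain one when a zero coordinate is made nonzero. It also requires the covering radius of the non-outage set to vanish with the noise variance, in unnormalized units.

These conditions appear here only in Theorem 4.

**2. Total error.** Empty outage sets are allowed, so our converse also covers the unconditional cost.

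**3. Facts from channel coding.** For $0<R\le C(\gamma)$, define $\tau\ge1$ and $s$ by
$$R=C(\gamma/\tau),\qquad s=e^{-2R}=\frac{\tau}{\gamma+\tau}.\tag{4}$$
The sphere-packing exponent is
$$E_{\rm sp}(R,\gamma)=\min_{a>0}\Big[\psi(a^2\tau)+\frac\gamma2(1-a)^2\Big].\tag{5}$$
Indeed, put $\Gamma=\frac12\big(\sqrt{\gamma(1-s)}+\sqrt{\gamma(1-s)+4}\big)$. The minimum is attained at $a=\Gamma/\sqrt{\gamma+\tau}$ and equals Shannon's expression $\frac\gamma2-\frac\Gamma2\sqrt{\gamma(1-s)}-\ln\Gamma+R$.

The critical rate and its exponent are
$$R_{\rm c}=C(\gamma/\tau_{\rm c}),\qquad \tau_{\rm c}=2-\gamma+\sqrt{\gamma^2+4}\in(2,4),\qquad \lambda_{\rm c}(\gamma)=E_{\rm sp}(R_{\rm c},\gamma).$$
The expurgated exponent, continued by its tangent of slope $-1$, is
$$E_{\rm x}(R,\gamma)=\min_{0\le c\le\sqrt{1-s}}\Big[\frac{\gamma(1-c)}4-\frac12\ln(1-c^2)-R\Big].\tag{6}$$
Both (5) and (6) decrease strictly in $R$, and they agree at $R_{\rm c}$.

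We use the following classical result [9], [10, Sec. 7.4]. For $0<R<C(\gamma)$, there are codes with $\lceil e^{nR}\rceil$ words of energy at most $n\gamma$ and maximal error probability at most $e^{-nE_{\rm x}(R,\gamma)+o(n)}$. If $R\ge R_{\rm c}$, then $E_{\rm x}$ may be replaced by $E_{\rm sp}$.

## III. Converse Bound

With the notation (4), define
$$\bar E(R,\gamma)=\min_{a>0,\ 0<t\le1}J(a,t),\qquad J(a,t)=\psi(a^2\tau)+\frac\gamma2(t-a)^2+(1-t^2)\frac{\gamma s}4.\tag{7}$$
Completing the square gives
$$J(a,t)=\frac{\gamma(2-s)}4\Big(t-\frac{2a}{2-s}\Big)^2+\psi\Big(\frac{a^2\tau}{2-s}\Big)+\frac{\gamma s}4-\frac12\ln(2-s).$$
Thus $J$ is convex, and its unconstrained minimizer has $t^2=4/[\tau(2-s)]$. This is at most 1 exactly when $\tau\ge\tau_{\rm c}$. Otherwise the constrained minimum lies on $t=1$. Hence
$$\bar E(R,\gamma)=\begin{cases}E_{\rm sp}(R,\gamma),&R_{\rm c}\le R\le C(\gamma),\\[2pt] \frac\gamma4e^{-2R}-\frac12\ln(2-e^{-2R}),&0<R\le R_{\rm c}.\end{cases}\tag{8}$$
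For ordinary channel codes, a slightly sharper low-rate bound of the same form appears in [11].

The function $\bar E$ decreases continuously and strictly from $\gamma/4$ to $0$. Let $\bar R(\lambda,\gamma)$ be its inverse, with $\bar R=0$ for $\lambda\ge\gamma/4$, and set
$$R_{\rm U}(\lambda,\gamma)=\max\Big\{\bar R(\lambda,\gamma),\ C\Big(\frac{\gamma}{2+2\alpha}\Big)\Big\}.$$

**Theorem 1.** *Let $\rho$ be a cost as in Section II, and let $\alpha\ge1$ satisfy (3). For every $\lambda>0$ and $\gamma>0$,*
$$E^*(\lambda,\gamma)\le\zeta\big(R_{\rm U}(\lambda,\gamma)\big).$$

We first describe the plan. We expand $u$ into digits and pass the signal through an auxiliary channel of noise variance $\tau<2+2\alpha$. The small weak-noise cost forces each fine digit to remain essentially decodable there, given the digits above it (Lemma 2). The outage constraint does the same for the coarse digits, provided $\lambda$ is large enough relative to $\tau$ (Lemma 3). The total rate of the digits is then at most $C(\gamma/\tau)$.

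Both lemmas follow from Lemma 1. It combines Haroutunian's change of measure [12], the list-decoding step of the straight-line bound [13], and Rankin's bound [14]. Lemma 2 uses a drift toward the posterior mean, a device familiar from Duncan's formula [15] and from Föllmer's drift [16]. The cost of this drift depends on the number of signals and not on the dimension, which is what makes the fine digits tractable.

A *labelled constellation* consists of points $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$, integer labels $\ell_1,\dots,\ell_M$, and a measurable function $\phi:\mathbb R^n\to\mathbb R$. Points and labels may repeat. With $I$ uniform on $\{1,\dots,M\}$, put
$$\epsilon=\max_i\Pr\{|\phi(\mathbf x_i+\mathbf Z)-\ell_i|>2\},\qquad H_\tau=H(\ell_I\mid\mathbf x_I+\sqrt\tau\,\mathbf Z).$$

**Lemma 1.** *Let $V$ be an observation with law $\mathbb Q_i$ given $I=i$. Let $\mathbf S(V)$ and $\mathbf c(V)$ be $\mathbb R^n$-valued statistics, and let $0<T\le1$. Suppose that for every $i$ there are a law $\mathbb P_i$ and a set $G_i$ such that*

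*(i) under $\mathbb P_i$, $\mathbf S(V)$ is distributed as $T\mathbf x_i+\sqrt T\,\mathbf Z$;*

*(ii) $\mathbb Q_i(G_i)\ge1-\nu$;*

*(iii) on $G_i$, $\ d\mathbb Q_i/d\mathbb P_i\le e^\Lambda$ and $\|\mathbf x_i-\mathbf c(V)\|\le r$.*

*Then, with $q=Q\big(r\sqrt{(1-T)/2}\big)$,*
$$H(\ell_I|V)\le\ln(10n+10)+\big(\nu+e^\Lambda\epsilon/q\big)\ln M.$$

*Proof.* For a fixed observation $v$, let
$$e_i(v)=\Pr\big\{|\phi(\mathbf S(v)+(1-T)\mathbf x_i+\sqrt{1-T}\,\mathbf Z)-\ell_i|>2\big\}.$$
By (i), the mean of $e_i(V)$ under $\mathbb P_i$ is at most $\epsilon$. Call $i$ *safe* for $v$ if $v\in G_i$ and $e_i(v)<q$. By (ii), (iii) and Markov's inequality, $I$ is unsafe for $V$ with probability at most $\nu+e^\Lambda\epsilon/q$.

Suppose that $i$ and $j$ are safe for $v$ and $|\ell_i-\ell_j|\ge5$. No value of $\phi$ is within 2 of both labels. The error bound for testing two Gaussian means therefore gives
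$$2q>e_i(v)+e_j(v)\ge2Q\big(\tfrac12\sqrt{1-T}\,\|\mathbf x_i-\mathbf x_j\|\big).$$
For $T=1$ this is impossible. For $T<1$ it implies $\|\mathbf x_i-\mathbf x_j\|^2>2r^2$, and hence $\langle\mathbf x_i-\mathbf c(v),\mathbf x_j-\mathbf c(v)\rangle<0$.

At most $n+1$ vectors in $\mathbb R^n$ can have pairwise negative inner products [14]. So each residue class modulo 5 contains at most $n+1$ labels of safe indices, and these labels form a list of size at most $5(n+1)$. Fano's inequality for lists completes the proof. ∎

We apply Lemma 1 to sequences of constellations with $\ln M=O(n)$, $r^2=O(n)$ and $\nu\to0$. Then $q=\exp\{-(1-T)r^2/4-o(n)\}$. Consequently $H(\ell_I|V)=o(n)$ whenever
$$\epsilon\,\exp\{\Lambda+(1-T)r^2/4\}\quad\text{decays exponentially in }n.\tag{9}$$

For $\tau\ge1$, define
$$\kappa(\tau)=\begin{cases}(\sqrt\tau-1)^2,&\tau\le4,\\ \tau/2-1,&\tau\ge4.\end{cases}$$

**Lemma 2.** *If $\ln M\le nd+o(n)$ and $\epsilon\le e^{-nE+o(n)}$ with $E>\kappa(\tau)d$, then $H_\tau=o(n)$.*

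*Proof.* Take $(a,T)=(\tau^{-1/2},1)$ if $\tau\le4$, and $(a,T)=(1/2,4/\tau)$ otherwise. With $\mu=(1-a)/a$, in both cases
$$a^2T=1/\tau,\qquad \mu^2+(1-T)\tau/2=\kappa(\tau).\tag{10}$$
Under $\mathbb Q_i$, let $V$ be the path $\mathbf V_t=at\,\mathbf x_i+\mathbf B_t$, $0\le t\le T$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^n$. The statistic $\mathbf V_T/(aT)$ is sufficient for $I$ and has noise variance $\tau$. Hence $H(\ell_I|V)=H_\tau$.

Let $\mathbf m_t$ be the posterior mean of $\mathbf x_I$ given the path up to time $t$. It is bounded, since it lies in the convex hull of the constellation. Define the path functionals
$$N_i=a\int_0^T\langle\mathbf x_i-\mathbf m_t,d\mathbf B_t\rangle,\qquad A_i=a^2\int_0^T\|\mathbf x_i-\mathbf m_t\|^2dt,$$
where $\mathbf B_t=\mathbf V_t-at\,\mathbf x_i$.

With respect to Wiener measure, $\mathbb Q_i$ has density $\exp\{a\langle\mathbf x_i,\mathbf V_T\rangle-a^2T\|\mathbf x_i\|^2/2\}$. By Itô's formula, the average of these densities is $\exp\{a\int_0^T\langle\mathbf m_t,d\mathbf V_t\rangle-\frac{a^2}2\int_0^T\|\mathbf m_t\|^2dt\}$. Taking the ratio gives
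$$N_i+A_i/2=\ln\big(M\Pr\{I=i|V\}\big)\le\ln M.\tag{11}$$

Let $G_i=\{N_i\ge-A_i/(2\sqrt n)-\sqrt n\ln n\}$. The variable $\exp\{-N_i/\sqrt n-A_i/(2n)\}$ has mean 1 under $\mathbb Q_i$, so (ii) holds with $\nu=1/n$. On $G_i$, (11) gives $(1-n^{-1/2})A_i/2\le\ln M+\sqrt n\ln n$. Therefore, uniformly in $i$,
$$A_i\le2nd+o(n),\qquad N_i\ge-o(n)\qquad\text{on }G_i.\tag{12}$$

Define $\mathbb P_i$ by $d\mathbb P_i/d\mathbb Q_i=\exp\{\mu N_i-\mu^2A_i/2\}$. By Girsanov's theorem for bounded drifts [17, Sec. 3.5], the process $\tilde{\mathbf B}_t=\mathbf B_t-(1-a)\int_0^t(\mathbf x_i-\mathbf m_{t'})\,dt'$ is a Brownian motion under $\mathbb P_i$. Set
$$\mathbf S(V)=\mathbf V_T+(1-a)\int_0^T\mathbf m_t\,dt,\qquad \mathbf c(V)=\frac1T\int_0^T\mathbf m_t\,dt.$$
Neither statistic depends on $i$. Substitution gives $\mathbf S(V)=T\mathbf x_i+\tilde{\mathbf B}_T$, which is (i).

Jensen's inequality gives $\|\mathbf x_i-\mathbf c(V)\|^2\le\tau A_i$. By (12), condition (iii) holds with $\Lambda=\mu^2nd+o(n)$ and $r^2=2\tau nd+o(n)$. By (10), $\Lambda+(1-T)r^2/4=\kappa(\tau)nd+o(n)$, so (9) holds. ∎

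**Lemma 3.** *Let $\tau\ge1$, $\ln M=O(n)$ and $\|\mathbf x_i\|^2\le n\gamma$ for all $i$. If $\epsilon\le e^{-nE+o(n)}$ with $E>\bar E(C(\gamma/\tau),\gamma)$, then $H_\tau=o(n)$.*

*Proof.* Let $(a,t)$ attain the minimum in (7), and put $T=t^2$. Let $\mathbb Q_i$ be the law of $a(\mathbf x_i+\sqrt\tau\,\mathbf Z)$ and $\mathbb P_i$ the law of $t\mathbf x_i+\mathbf Z$. Take $\mathbf S(V)=tV$ and $\mathbf c(V)=(1-s)V/a$. Then $H(\ell_I|V)=H_\tau$, and (i) holds. Under $\mathbb Q_i$,
$$\mathbb E\ln\frac{d\mathbb Q_i}{d\mathbb P_i}\le n\Big[\psi(a^2\tau)+\frac\gamma2(t-a)^2\Big],\qquad \mathbb E\|\mathbf x_i-\mathbf c(V)\|^2\le n[s^2\gamma+(1-s)^2\tau]=n\gamma s.$$
Both random variables have variance $O(n)$, uniformly in $i$. Let $\Lambda$ and $r^2$ be these two bounds plus $n^{2/3}$. Chebyshev's inequality gives (ii) and (iii) with $\nu=O(n^{-1/3})$. Finally, $\Lambda+(1-T)r^2/4=nJ(a,t)+o(n)$, so (9) holds. ∎

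**Proof of Theorem 1.** Suppose that some sequence of systems has an exponent larger than $\zeta(R_{\rm U})$. By continuity, there is $R>R_{\rm U}$ with $D_n\le e^{-n\zeta(R)}$ for all large $n$. Choose $R'$ with $R_{\rm U}<R'<\min\{R,C(\gamma)\}$, and define $\tau$ by $R'=C(\gamma/\tau)$. Then $1<\tau<2+2\alpha$, and
$$\bar E(R',\gamma)<\lambda,\qquad \kappa:=\kappa(\tau)<\alpha.$$
Put $k_0=\alpha/(\alpha-\kappa)$. Fix an integer $K$ so large that $\delta=R/K$ satisfies
$$k_0\delta<R-R',\qquad \kappa\cdot(\lambda/\alpha+\delta)<\lambda.\tag{13}$$

Let $b=\lceil e^{n\delta}\rceil$, and let $I$ be uniform on $\{0,\dots,b^K-1\}$. Define
$$u_i=ib^{-K},\qquad \mathbf x_i=f_n(u_i),\qquad L_k=\lfloor I/b^k\rfloor,\qquad \mathbf V=\mathbf x_I+\sqrt\tau\,\mathbf Z.$$
For $0\le k<K$, estimate the label $L_k$ by $\phi_k=b^{K-k}g_n$. An error larger than 2 implies $|g_n-u_i|>b^{k-K}$. Separating the outage event and using Markov's inequality, A.1 and (3), we bound the corresponding error probability on the true channel by
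$$\epsilon_k\le e^{-\lambda n}+\frac{D_n}{\rho(b^{k-K})}\le\exp\{-n\min(\lambda,\alpha k\delta)+o(n)\}.\tag{14}$$

Let $k_1=\min\{K,\lceil\lambda/(\alpha\delta)\rceil\}$. Since $L_k$ is a function of $L_{k-1}$,
$$H(I|\mathbf V)=\sum_{k=1}^{k_1}H(L_{k-1}|L_k,\mathbf V)+H(L_{k_1}|\mathbf V).\tag{15}$$
We bound the terms in three groups.

*The finest digits.* Each term of the sum with $k\le k_0$ is at most $\ln b$.

*The other fine digits.* Let $k_0<k\le k_1$. Given $L_k$, the index $I$ is uniform on $b^k$ values. Label these by $L_{k-1}$ and use $\phi_{k-1}$. The definition of $k_0$ and (13) give
$$\kappa k\delta<\min\{\lambda,\alpha(k-1)\delta\}.$$
By (14), Lemma 2 applies with $d=k\delta$. Applying it to the worst value of $L_k$ for each $n$, we get $H(L_{k-1}|L_k,\mathbf V)=o(n)$.

*The coarse digits.* If $k_1=K$, the last term of (15) is zero. Otherwise (14) gives $\epsilon_{k_1}\le e^{-n\lambda+o(n)}$, and the term is $o(n)$ by Lemma 3.

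Altogether, $H(I|\mathbf V)\le nk_0\delta+o(n)$. On the other hand, the mutual information between $I$ and $\mathbf V$ is at most $nC(\gamma/\tau)=nR'$, so $H(I|\mathbf V)\ge n(R-R')$. This contradicts (13). ∎

To compare with [1], fix $\tau$ and let $\gamma\to\infty$. Then (8) tends to $\psi(\tau)$ for $\tau\le2$, and to $\tau/4-\frac12\ln2$ for $\tau>2$. Inverting, for fixed $\lambda$,
$$R_{\rm U}(\lambda,\gamma)=\frac12\ln\frac{\gamma}{\min\{\tau_\infty,\,2+2\alpha\}}+o(1),\qquad \tau_\infty=\begin{cases}1+w(\lambda),&w(\lambda)\le1,\\4\lambda+\ln4,&w(\lambda)>1.\end{cases}\tag{16}$$
The line $\tau/4-\frac12\ln2$ is the tangent at $\tau=2$ to the strictly convex function $\psi$. Hence $\tau_\infty>1+w(\lambda)$ when $w(\lambda)>1$, which proves item 2 of the Introduction.

## IV. Achievability

The two terms of $R_{\rm U}$ suggest two schemes. The first protects all digits equally. The second protects each digit according to its significance.

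### A. Quantization and channel coding

Divide $[0,1]$ into $\lceil e^{nR}\rceil$ equal cells, send the cell index with a channel code, and output the midpoint of the decoded cell. As in [1] and [8], declare an outage when decoding fails. If the code has an error exponent larger than $\lambda$, the outage constraint holds for large $n$, and $D_n\le\rho(e^{-nR})$. Thus $E^*(\lambda,\gamma)\ge\zeta(R)$.

Suppose that $\lambda\le\lambda_{\rm c}(\gamma)$. By (8) and the coding result in Section II, such a code exists for every $0<R<\bar R(\lambda,\gamma)$. Moreover, $\tau_{\rm c}<4\le2+2\alpha$ implies
$$\bar R(\lambda,\gamma)\ge R_{\rm c}>C\big(\gamma/(2+2\alpha)\big).$$
Hence $R_{\rm U}=\bar R$, and Theorem 1 is tight. This establishes the following result.

**Theorem 2.** *Let $\rho$ be any cost as in Section II. For every $\gamma>0$ and $0<\lambda\le\lambda_{\rm c}(\gamma)$,*
$$E^*(\lambda,\gamma)=\zeta(R),\qquad\text{where }R\in[R_{\rm c},C(\gamma))\text{ solves }E_{\rm sp}(R,\gamma)=\lambda.$$

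As $\gamma\to\infty$, $\lambda_{\rm c}(\gamma)$ tends to $\frac12\ln\frac e2$, the endpoint of the range $w(\lambda)\le1$ in [1].

### B. A multilayer code

From now on, $\rho(t)=|t|^\alpha$ with $\alpha\ge1$. We use a superposition code [18] whose increments along each path are orthogonal. Hierarchical coding was proposed for this channel in [6], without an improved bound. Trees with orthogonal increments occur in spherical spin glasses [19], and layered spherical codes occur in deterministic identification [20]. The estimate (20) below is modelled on ground-state calculations for generalized random energy models [21].

Fix $0<R<C(\gamma/(16+16\alpha))$ and an integer $K$. Put
$$\delta=R/K,\qquad \beta=e^\delta,\qquad b=\lceil e^{n\delta}\rceil,\qquad h=\sqrt{8(1+\alpha)\delta},$$
$$a_k=h(\beta^k+\beta^{k-1}-1),\qquad c_k=h\sqrt{\frac{\beta+1}{\beta-1}}\,(\beta^k-1).$$
Expanding shows that $c_k^2-c_{k-1}^2=a_k^2-h^2$. Therefore
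$$p_k:=\sum_{j=1}^ka_j^2=c_k^2+kh^2.\tag{17}$$
As $K\to\infty$,
$$p_K\to8(1+\alpha)\big[2(e^R-1)^2+R\big]\le16(1+\alpha)(e^{2R}-1)<\gamma.$$
We take $K$ large enough that $p_K\le\gamma$.

Consider a $b$-ary tree of depth $K$. The children of the root form layer $K$, and the leaves form layer 1. Going down the tree, give each non-root node a unit vector drawn uniformly from the orthogonal complement of its ancestors' vectors. These draws are conditionally independent. A leaf whose path carries $\mathbf e_K,\dots,\mathbf e_1$ receives the codeword
$$\mathbf x=\sqrt n\sum_{j=1}^Ka_j\mathbf e_j,$$
of energy $np_K\le n\gamma$. Two paths *split at layer $k$* if $k$ is the highest layer in which they differ.

**Expurgation.** Fix a leaf and layers $l\le k$, and put $m=k-l+1$. Let $\boldsymbol\xi$ be the unit vector in the direction of $\sum_{j\le k}a_j\mathbf e_j$. At most $b^m$ partial paths $\mathbf e'_k,\dots,\mathbf e'_l$ split from the path of this leaf at layer $k$. For each of them, write $q_j=\langle\boldsymbol\xi,\mathbf e'_j\rangle$.

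Given the vectors of the fixed leaf, such a partial path is a uniformly random orthonormal frame in a space of dimension $n-K+k$ that contains $\boldsymbol\xi$. Hence $\sum_{j=l}^kq_j^2$ has the Beta law with parameters $m/2$ and $(n-K+k-m)/2$. For fixed $y\in(0,1)$, it exceeds $1-y$ with probability at most $y^{n/2}e^{o(n)}$.

Take $y=e^{-2(m\delta+\eta)}$ with $\eta>0$. By the union bound, with probability at least $1-e^{-n\eta+o(n)}$ we have
$$\sum_{j=l}^kq_j^2\le1-\beta^{-2(k-l+1)}+2\eta\tag{18}$$
for all $l\le k$ and all these partial paths. For large $n$, some realization of the tree therefore has $M\ge b^K/2$ leaves with this property. Keep only these leaves.

**Distances.** Let $\mathbf x$ and $\mathbf x'$ be retained codewords that split at layer $k$. Put $v_j=\beta^{j-k}\sqrt{1-\beta^{-2}}$. Summing geometric series gives
$$\sum_{j=l}^kv_j^2=1-\beta^{-2(k-l+1)},\qquad \sum_{j=1}^ka_jv_j=c_k.\tag{19}$$
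The weights $\omega_j=a_j/v_j$ are proportional to $1+\beta^{-1}-\beta^{-j}$, so they are positive and increasing in $j$. Summation by parts, using (18) and (19), yields $\sum_j\omega_jq_j^2\le\sum_j\omega_jv_j^2+2\eta\omega_k$. Thus
$$\sum_{j=1}^ka_j|q_j|\le\frac12\sum_{j=1}^k\omega_j(v_j^2+q_j^2)\le c_k+\eta\omega_k.\tag{20}$$
The component of $\mathbf x-\mathbf x'$ orthogonal to $\boldsymbol\xi$ has squared norm $n[p_k-(\sum_{j\le k}a_jq_j)^2]$. By (17) and (20), we may fix $\eta$ so small that, for every $k$,
$$\|\mathbf x-\mathbf x'\|^2\ge n(kh^2-8\delta)=8n\delta\,[(1+\alpha)k-1].\tag{21}$$

**Modulation and estimation.** Assign the retained leaves, in lexicographic order, to $M$ equal cells of $[0,1]$. The receiver finds the nearest codeword and outputs the midpoint of its cell.

At most $b^k$ codewords split from the transmitted one at layer $k$. Each causes an error of at most $b^k/M$, and is selected with probability at most $e^{-\|\mathbf x-\mathbf x'\|^2/8}$. By (21),
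$$\sup_u\mathbb E|\hat u-u|^\alpha\le M^{-\alpha}\Big[1+\sum_{k=1}^Kb^{(1+\alpha)k}e^{-n\delta[(1+\alpha)k-1]}\Big]\le e^{-n(\alpha R-\delta)+o(n)}.\tag{22}$$
No outage is needed, and $\delta$ can be made arbitrarily small.

**Comparison with the converse.** The bound (22) matches the second term of $R_{\rm U}(\lambda,\gamma/8)$. We now check that the scheme of part A matches the first.

Put $\gamma'=\gamma/8$, suppose that $R=\bar R(\lambda,\gamma')>0$, and let $z=\gamma'e^{-2R}$. The choice $a=t=\tau^{-1/2}$ in (7), at SNR $\gamma'$, shows that $\lambda\le z/4$. In (6), substitute $y=(1-c^2)e^{2R}$ and use $2(1-c)\ge1-c^2$ to get
$$E_{\rm x}(R,\gamma)\ge\min_{1\le y\le e^{2R}}\big[zy-\tfrac12\ln y\big].$$

- If $z\ge\frac12$, this minimum equals $z$.
- If $z<\frac12$, then $z\ge\gamma'/(1+\gamma')$ forces $\gamma'<1$. Convexity gives $(1+\gamma')\ln(1+\gamma')\le2\gamma'\ln2$, so $R\le C(\gamma')\le z\ln2$. The minimum is then at least $z-R\ge(1-\ln2)z>z/4$.

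In both cases $E_{\rm x}(R,\gamma)>\lambda$, so part A attains $\alpha R$. Together with Theorem 1, this proves the next result.

**Theorem 3.** *Let $\rho(t)=|t|^\alpha$ with $\alpha\ge1$. For all $\lambda>0$ and $\gamma>0$,*
$$\alpha R_{\rm U}(\lambda,\gamma/8)\le E^*(\lambda,\gamma)\le\alpha R_{\rm U}(\lambda,\gamma).$$
*Every exponent below $\alpha C(\gamma/(16+16\alpha))$ is attainable with empty outage sets.*

In particular, $C(\gamma)-E^*(\lambda,\gamma)/\alpha\le\frac12\ln(16+16\alpha)$, uniformly in $\lambda$ and $\gamma$.

### C. The earlier converse at large outage exponents

By Theorem 3, general modulators exceed (2) at high SNR once $1+w(\lambda)>16(1+\alpha)$. The multilayer modulator may, however, have too many jumps to satisfy A.2. We now show that A.2 and A.3 do not restore the bound (2). We make no attempt to optimize the constants.

Assume that $1+w(\lambda)>64e^{18}(1+2\alpha)$, and let $\gamma$ be large. Write $R_{\rm M}=R_{\rm M}(\lambda,\gamma)$ and put
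$$\theta=ue^{n(R_{\rm M}+1)},\quad N=\lceil e^{5n}\rceil,\quad \Delta=40(1+\alpha),\quad m=\Big\lceil\frac{2\ln N}{\ln(\gamma/(4\Delta))}\Big\rceil,\quad n_0=n-2m-1.$$
The signal has four blocks, of lengths $n_0,m,m,1$, each of energy at most $n\gamma/4$.

*Block 1* carries a coarse description of $u$. Let $\chi=\lim n_0/n=1-20/\ln(\gamma/(4\Delta))$ and $R_0=(R_{\rm M}-1)/\chi$. As $\gamma\to\infty$,
$$R_0-\tfrac12\ln\gamma\to9-\tfrac12\ln(1+w(\lambda)).$$
Our assumption on $\lambda$ thus gives $R_0<C(\gamma/(64+128\alpha))$ for large $\gamma$. Use the code of part B with length $n_0$, SNR $\gamma/4$, moment $2\alpha$, rate $R_0$ and $\delta<\alpha$. It has at most $e^{n(R_{\rm M}-1)+o(n)}$ cells. By (22), it provides an estimate $\hat\theta_0$ such that, for large $n$,
$$\mathbb E|\hat\theta_0-\theta|^{2\alpha}\le e^{5\alpha n}\le N^\alpha.\tag{23}$$

*Blocks 2 and 3* carry $\theta$ modulo $N$ continuously. In the ball of radius $\sqrt{n\gamma/4}$ in $\mathbb R^m$, a maximal set with minimum distance $\sqrt{n\Delta}$ has at least $(\gamma/(4\Delta))^{m/2}\ge N$ points. Choose $N$ of them, $\mathbf s_j$, indexed by $j$ modulo $N$. For each integer $j$, let $\Phi=\mathbf s_j$ on $[j,j+\frac34]$, and interpolate linearly on the remaining intervals. The two blocks are $\Phi(\theta)$ and $\Phi(\theta+\frac12)$. At most one of them is in transition at any $\theta$.

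*Block 4* is $\sqrt{n\gamma/4}\,\sin(2\pi(\theta-\frac18))$. It is at most $-\sqrt{n\gamma/8}$ when block 2 is in transition, and at least $\sqrt{n\gamma/8}$ when block 3 is.

The receiver decodes block 2 by minimum distance if the last output is positive, and block 3 otherwise. Except with probability
$$e^{-n\gamma/16}+Ne^{-n\Delta/8}=O(N^{-\alpha})\qquad(\gamma\ge80\alpha),$$
it obtains the residue modulo $N$ of an integer within distance 1 of $\theta$.

Let $\hat\theta$ be the integer with the decoded residue that is nearest to $\hat\theta_0$. If decoding succeeds and $|\hat\theta_0-\theta|<N/4$, then $|\hat\theta-\theta|\le1$. In every case, $|\hat\theta-\theta|\le|\hat\theta_0-\theta|+N/2$. By (23), uniformly in $u$,
$$\mathbb E|\hat\theta-\theta|^\alpha\le1+N^\alpha\cdot O(N^{-\alpha})+(12/N)^\alpha\,\mathbb E|\hat\theta_0-\theta|^{2\alpha}=O(1).$$
Rescaling $\hat\theta$ and clipping to $[0,1]$ gives the cost exponent $\alpha(R_{\rm M}+1)$.

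The modulator is piecewise smooth and jumps only at the cell boundaries of block 1. These meet a vanishing fraction of the $e^{nR_{\rm M}}$ intervals, so A.2 holds. For A.3, take $\mathcal O_n(u)=\{\mathbf z:\|\mathbf z\|^2>n(1+w(\lambda))\}$. Its probability is at most $e^{-\lambda n}$ by the Chernoff bound, and conditioning on its complement increases the cost by a factor of at most $(1-e^{-\lambda n})^{-1}$. We have obtained the following result.

**Theorem 4.** *Let $\rho(t)=|t|^\alpha$ with $\alpha\ge1$, and let $1+w(\lambda)>64e^{18}(1+2\alpha)$. For all sufficiently large $\gamma$, there is a sequence of systems satisfying A.1–A.3 and the outage constraint whose cost exponent is at least $\alpha R_{\rm M}(\lambda,\gamma)+\alpha$.*

Thus Theorem 1 of [1], in its February 2018 formulation, does not hold for all $\lambda$. Its tube-packing step takes the non-outage regions of different folds of the signal curve to be disjoint. The formulation does not force this, because confusion between folds can be charged to the weak-noise cost. The sequel [2, Definition 1(b)] builds a disjointness requirement into the definition of achievability, and Theorem 4 does not contradict results that assume it.

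## V. Summary and Conclusion

For outage exponents up to $\lambda_{\rm c}(\gamma)$, quantization followed by channel coding is optimal at every SNR, among all modulators and outage events, and for every cost in Section II. For the costs $|t|^\alpha$ with $\alpha\ge1$, the whole trade-off is determined to within a factor of 8 in SNR. The price of reliability saturates, because a multilayer code stays within a bounded rate gap of capacity with no outage at all.

The exact exponent for $\lambda>\lambda_{\rm c}(\gamma)$ is not determined here. Neither is the smallest $\lambda$ at which unequal protection begins to help, nor the exact point at which (2) ceases to be a high-SNR bound. Vector parameters and non-Gaussian channels are natural further cases.
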